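# A short proof of the problem-dependent bounds for randomized linear gradient compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressing gradients with a random linear map saves communication in distributed optimization, at the price of extra iterations. Flynn, Johnstone and Yoo bounded this price by a compressor-dependent norm of the smoothness matrix, and evaluated that norm for Haar, Gaussian and coordinate compression. We give a short, self-contained proof of their result that treats the three schemes together. The covariance argument for sampling without replacement reduces each compressor to a single column. The single-column case is immediate for coordinates, and for the other two schemes it follows by differentiating one scalar identity twice. The proof needs no joint moments of Haar entries, no classification of invariant tensors and no Beta distribution. It also gives the correction that the formulas require for non-symmetric matrices.

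## I. Introduction

When several machines train one model, exchanging gradients can take longer than computing them. Linear compression shortens the exchange. At step $t$ the machines share a random matrix $Q_t\in\mathbb R^{m\times k}$. Each multiplies its gradient estimate by $Q_t^T$, the resulting $k$-vectors are averaged, and $Q_t$ maps the average back to $\mathbb R^m$. If $g_t$ is the mean of the local estimates and $\epsilon$ is the step size, the iteration is

$$x_{t+1}=x_t-\epsilon\,Q_tQ_t^Tg_t. \tag{1}$$

The aim is to find an approximate stationary point of a possibly non-convex function $f:\mathbb R^m\to\mathbb R$. We take $f$ to be $\mathbb L$-smooth for a matrix $\mathbb L\succeq0$, meaning that for all $x,y$,

$$f(x)\le f(y)+\nabla f(y)^T(x-y)+\tfrac12(x-y)^T\mathbb L(x-y). \tag{2}$$

The main result of Flynn, Johnstone and Yoo [1] has two parts. One bounds the convergence rate of (1) in terms of $\|\mathbb E[QQ^T\mathbb LQQ^T]\|$. The other evaluates this quantity exactly for three distributions of $Q$, called `haar-k`, `rand-k` and `norm-k`. Almost all of the work lies in the second part. We prove both.

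### A. Related work

Smoothness matrices were brought to the analysis of compression in [2]. The constants computed in [1] also govern recent accelerated and adaptive subspace methods [3], [4].

In [1] the schemes are handled separately. The `rand-k` formula comes from inclusion probabilities. The `haar-k` formula comes from an entrywise expansion, a table of fourth moments of Haar matrices, and a long case analysis on indices. The `norm-k` calculation is described as similar and is omitted.

Shorter derivations of the Haar formula exist. The shortest published one we know is by Elesedy and Zaidi [5, Lemma 22], who compute the second moment of a uniformly random projection. They quote the classification of isotropic tensors of order four and solve three simultaneous equations for the coefficients. A folklore variant for symmetric matrices uses invariance to leave two unknown coefficients, and finds them using the Beta law of the squared length of a projected unit vector (for this law, see [6]). The formula is also a special case of the orthogonal Weingarten calculus [7]. These arguments rely on orthogonal invariance, so they do not cover `rand-k`.

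Our two ingredients are classical. The first is the finite population correction from survey sampling [8], with its textbook proof from the fact that the population total is not random. The analogy between Haar projections and random subsets is well known, and appears for instance in [9, Section 3]. The second is the fact that a spherical average of $(q^Tx)^4$ is a multiple of $\|x\|^4$. This identity is usually associated with Hilbert's work on Waring's problem, and differentiating it is a standard device in the theory of spherical designs [10]. Our convergence argument is that of Ghadimi and Lan [11], as adapted in [1].

### B. Our contributions

The contribution is the proof. We show that all three formulas are instances of one identity, which expresses the $k$-column second moment as a convex combination of the uncompressed and one-column moments. What remains is a question about one random vector, and it is settled without expanding in coordinates. We have not seen the formulas derived in this way. As by-products, we correct their statement in [1] for non-symmetric matrices and obtain the corresponding formula for randomized Hadamard compression.

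## II. Properties of the compressors

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\operatorname{diag}A$ for the diagonal part of $A$. Let $m\ge2$ and $1\le k\le m$. (If $m=1$ then $k=1$, and Proposition A.2 applies directly.) It is convenient to describe the compressors by their columns.

**Definition II.1.** Let $Q=k^{-1/2}[\,q_1\ \cdots\ q_k\,]$, where $q_1,\dots,q_m\in\mathbb R^m$ are drawn in one of three ways.

- `haar-k`: they are the columns of $\sqrt m\,U$, for a Haar-distributed orthogonal matrix $U$.
- `rand-k`: they are the columns of $\sqrt m\,U$, for a uniformly random permutation matrix $U$.
- `norm-k`: they are independent $\mathcal N(0,I)$ vectors.

These are the compressors of [1] up to the order of the columns, which does not affect $QQ^T$.

**Definition II.2** ([1]). For a distribution $\mathcal Q$ on $\mathbb R^{m\times k}$, the *$\mathcal Q$-seminorm* of $A\in\mathbb R^{m\times m}$ is

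$$\|A\|_{\mathcal Q}=\|M_k(A)\|,\qquad\text{where}\quad M_k(A)=\mathbb E_{Q\sim\mathcal Q}[QQ^TAQQ^T].$$

The first part of the main result identifies the matrix $M_k(A)$.

**Proposition II.3.** *Let $\beta=\frac{m(m-k)}{(m+2)(m-1)}$. All three compressors satisfy $\mathbb E[QQ^T]=I$, and for every $A\in\mathbb R^{m\times m}$,*

$$\texttt{haar-k}:\quad M_k(A)=\frac mk\Big[(1-\beta)A+\beta\,\frac{\operatorname{tr}A}{m}I\Big]+\frac\beta k(A^T-A), \tag{3}$$

$$\texttt{rand-k}:\quad M_k(A)=\frac mk\Big[\frac{k-1}{m-1}A+\frac{m-k}{m-1}\operatorname{diag}A\Big], \tag{4}$$

$$\texttt{norm-k}:\quad M_k(A)=\frac mk\Big[\frac{k+1}{m}A+\frac{\operatorname{tr}A}{m}I\Big]+\frac1k(A^T-A). \tag{5}$$

The complete proof is in the Appendix. Proposition A.1 reduces to $k=1$, and Proposition A.2 treats that case.

For symmetric $A$, and in particular for every smoothness matrix, the terms in $A^T-A$ vanish. Taking norms then gives exactly the three formulas of [1, Proposition II.3]. That proposition is worded for arbitrary $A$, although the Haar derivation in [1] assumes symmetry. In general the extra terms cannot be dropped. If $k=1$ and $A\neq0$ is skew-symmetric, then $Q^TAQ=0$ and so $M_1(A)=0$, whereas the brackets in (3) and (5) are nonzero.

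## III. Optimization analysis

Fix the initial point $x_1$. We use the assumptions of [1], spelling out the independence and conditioning that are used implicitly there.

**Assumption III.1.** Each $Q_t$ is independent of $(x_t,g_t)$ and has distribution $\mathcal Q$, where $\mathbb E_{Q\sim\mathcal Q}[QQ^T]=I$.

**Assumption III.2.** The objective $f$ is differentiable, satisfies $f\ge f^*$, and obeys (2) for some $\mathbb L\succeq0$ with $\|\mathbb L\|_{\mathcal Q}\le P$.

**Assumption III.3.** For every $t$, we have $\mathbb E[g_t\mid x_t]=\nabla f(x_t)$ and $\mathbb E\|g_t-\nabla f(x_t)\|^2\le\sigma^2$.

The second part of the main result is [1, Proposition III.4]. We read $1/0$ as $\infty$, and take $P,\sigma\ge0$ not both zero so that the step size is defined.

**Proposition III.4.** *Under Assumptions III.1–III.3, put $D=f(x_1)-f^*$ and $\epsilon=\min\{\frac1P,\frac1{\sigma\sqrt N}\}$. Then iteration (1) satisfies*

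$$\frac1N\sum_{t=1}^N\mathbb E\|\nabla f(x_t)\|^2\le\frac{2DP}{N}+\Big(D+\frac P2\Big)\frac{2\sigma}{\sqrt N}.$$

*Proof.* Insert (1) into (2) and average over $Q_t$:

$$\mathbb E[f(x_{t+1})\mid x_t,g_t]\le f(x_t)-\epsilon\nabla f(x_t)^Tg_t+\tfrac12\epsilon^2P\|g_t\|^2.$$

Let $G_t=\mathbb E\|\nabla f(x_t)\|^2$. Assumption III.3 gives $\mathbb E[\nabla f(x_t)^Tg_t]=G_t$ and $\mathbb E\|g_t\|^2\le G_t+\sigma^2$. Since $\epsilon P\le1$,

$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\tfrac12\epsilon G_t+\tfrac12\epsilon^2P\sigma^2.$$

These expectations are finite by induction on $t$, because applying (2) along the negative gradient gives $\|\nabla f\|^2\le2\|\mathbb L\|(f-f^*)$. Summing over $t$ yields

$$\frac1N\sum_{t=1}^NG_t\le\frac{2D}{\epsilon N}+\epsilon P\sigma^2.$$

Now use $1/\epsilon\le P+\sigma\sqrt N$ and $\epsilon\sigma^2\le\sigma/\sqrt N$. ∎

For the three compressors, Proposition II.3 with $A=\mathbb L$ gives the smallest admissible $P$. Setting $\sigma=0$ gives the bound for exact gradients.

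**Corollary III.5.** *If $\sigma=0$ and $\epsilon=1/P$, then $\frac1N\sum_{t=1}^N\mathbb E\|\nabla f(x_t)\|^2\le 2DP/N$.*

The reduction to one column does not use orthogonal invariance, so it applies to other compressors too. The following illustration is not needed for the main result.

**Example III.6** (Randomized Hadamard compression; see [12] for this transform). Suppose $H\in\{\pm1\}^{m\times m}$ satisfies $HH^T=mI$. In Definition II.1 take $U=m^{-1/2}SH\Pi$, where $S$ is a diagonal matrix of independent uniform signs and $\Pi$ is an independent uniform permutation matrix. The columns of $U$ are exchangeable, and $q_1$ is a vector of independent uniform signs. Hence the $(i,j)$ entry of $M_1(A)=\mathbb E[(q_1^TAq_1)q_1q_1^T]$ is $\operatorname{tr}A$ if $i=j$, and $A_{ij}+A_{ji}$ otherwise. With $\theta=\frac{m-k}{k(m-1)}\le\frac1k$, Proposition A.1 gives

$$0\preceq M_k(\mathbb L)=(1+\theta)\mathbb L+\theta(\operatorname{tr}\mathbb L)I-2\theta\operatorname{diag}\mathbb L\preceq\frac{k+1}{k}\mathbb L+\frac{\operatorname{tr}\mathbb L}{k}I.$$

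The right side is (5) at $A=\mathbb L$. So every $P$ that is admissible for `norm-k` is admissible for this compressor.

## IV. Conclusion

In the bounds of [1], the dependence on $k$ is that of the variance of a sample mean. The sample is independent for `norm-k`, and is drawn without replacement from an orthogonal basis for `haar-k` and `rand-k`. The dependence on the objective is determined by a single column. Separating these two effects removes the need to compute any mixed moment of a Haar matrix entry by entry.

## Appendix

For `haar-k` and `rand-k`, permuting the columns of $U$ does not change its distribution. That is, the columns are exchangeable.

**Proposition A.1** (Reduction to one column). *Put $\theta=\frac1k$ for `norm-k`. Put $\theta=\frac{m-k}{k(m-1)}$ when the $q_i$ are the columns of $\sqrt m\,U$, for any random orthogonal $U$ with exchangeable columns. In both cases $\mathbb E[QQ^T]=I$ and*

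$$M_k(A)=(1-\theta)A+\theta M_1(A). \tag{6}$$

*Proof.* Let $Z_i=q_iq_i^T-I$, so that $QQ^T=I+\frac1k\sum_{i=1}^kZ_i$. Set $V=\mathbb E[Z_1AZ_1]$ and $C=\mathbb E[Z_1AZ_2]$.

For `norm-k`, the $Z_i$ are independent with mean zero, so $C=0$.

In the orthogonal case, $Z_1+\dots+Z_m=mUU^T-mI=0$. Taking expectations gives $\mathbb EZ_i=0$. Multiplying on the left by $Z_1A$ before taking expectations gives $C=-V/(m-1)$.

In either case $\mathbb E[QQ^T]=I$, and by exchangeability

$$M_k(A)=A+\frac{kV+k(k-1)C}{k^2}=A+\theta V.$$

The case $k=1$ shows that $V=M_1(A)-A$. ∎

**Proposition A.2** (One column). *For `rand-k`, $M_1(A)=m\operatorname{diag}A$. For the other two schemes,*

$$M_1(A)=\kappa\big(A+A^T+(\operatorname{tr}A)I\big), \tag{7}$$

*where $\kappa=1$ for `norm-k` and $\kappa=\frac m{m+2}$ for `haar-k`.*

*Proof.* Write $q=q_1$, so that $M_1(A)=\mathbb E[(q^TAq)\,qq^T]$. For `rand-k`, $q=\sqrt m\,e_i$ with $i$ uniform, and the claim is immediate.

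For the other two schemes the law of $q$ is orthogonally invariant. So $\mathbb E(q^Tx)^4$ depends only on $\|x\|$, and by homogeneity there is a constant $\kappa$ with

$$\mathbb E(q^Tx)^4=3\kappa\|x\|^4\qquad\text{for all }x\in\mathbb R^m.$$

Both sides are polynomials in $x$. Taking Hessians and dividing by $12$ gives

$$\mathbb E[(q^Tx)^2qq^T]=\kappa\big(2xx^T+\|x\|^2I\big),$$

which is (7) for $A=xx^T$. Such matrices span the symmetric matrices, and both sides of (7) vanish on skew-symmetric ones. By linearity, (7) holds for all $A$.

For `norm-k`, $\kappa=1$ because a standard normal variable has fourth moment $3$. For `haar-k`, $\|q\|^2=m$ and $\mathbb E[qq^T]=I$, so (7) at $A=I$ reads $mI=\kappa(m+2)I$. ∎

*Proof of Proposition II.3.* Substitute Proposition A.2 into (6).

For `norm-k` the result is $A+\frac1k\big(A^T+(\operatorname{tr}A)I\big)$, which is (5).

For `rand-k` it is $(1-\theta)A+m\theta\operatorname{diag}A$. This is (4), since $1-\theta=\frac mk\frac{k-1}{m-1}$.

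For `haar-k` we have $\theta\kappa=\frac\beta k$ and $1-\theta=\frac mk-m\theta=\frac{m-(m+2)\beta}{k}$. Therefore

$$M_k(A)=\frac{m-(m+2)\beta}{k}\,A+\frac\beta k\big(A+A^T+(\operatorname{tr}A)I\big),$$

which is (3). ∎
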